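# The Cost of Certifying All Derivatives with One Pair of Lower- and Upper-Bound Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

When a logical constraint cannot be compiled exactly, a lower-bound and an upper-bound arithmetic circuit still confine every derivative of its weighted model count to an interval. However, different derivatives can require different parts of the search space. We ask how large one pair of decomposable circuits must be to match, for all derivatives of a fixed order $d$, the intervals of pairs compiled separately for each derivative. For gradients, linear size suffices and no accuracy is lost. For Hessians, we construct weighted 4-CNFs on $n$ variables where each entry is certified to an arbitrarily small constant width by a pair of size $O(n)$, but a single subtraction-free pair with all widths at most $10^{-4}$ has size $\exp(\Omega(\sqrt n))$. For general formulas, every fixed $d\ge2$ and every fixed additive loss in $(0,1/2)$, the worst-case growth of subtraction-free pairs is $\exp(n^{1-1/d})$, up to a factor $O(\log n)$ in the exponent. With subtraction, quasi-polynomial growth always suffices at such a loss.

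## 1 Introduction

Many neuro-symbolic systems compile a constraint into an *Arithmetic Circuit* (AC) for its weighted model count and then differentiate that circuit [Manhaeve *et al.*, 2018; Xu *et al.*, 2018]. One exact circuit serves all derivatives. A backward pass returns the gradient, and each higher derivative of fixed order takes a constant number of evaluations [Baur and Strassen, 1983; Darwiche, 2003].

For constraints that are too hard to compile, Dierckx *et al.* [2025] introduced the LUBAC framework. An interrupted search yields a lower-bound and an upper-bound circuit, and this pair gives an interval around every true partial derivative. These intervals can be wide even when the two bounds almost agree. A derivative depends on both values of a variable, however unlikely one of them is, while the search concentrates on likely assignments.

One remedy is to compile a separate pair for each derivative. This abandons the idea of one compiled object that standard tools can differentiate. We therefore ask: *if each derivative is certified by a small pair of circuits, does one small pair certify them all?*

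The answer depends on the order $d$ of the derivatives, which we keep fixed. We consider independent Boolean variables and decomposable circuits, and the given pairs are subtraction-free, as those extracted from a search are.

(I) For $d=1$, the pairs can be merged into one of linear total size without enlarging any interval (Theorem 1). This is an application of a known idea from multi-group learning.

(II) For $d=2$, a subtraction-free merge can require size $\exp(\Omega(\sqrt n))$, even for 4-CNFs and with a small constant loss allowed (Theorem 2).

(III) For every $d\ge2$ and fixed loss in $(0,1/2)$, the worst-case growth without subtraction, over all formulas and weights, lies between $\exp(\Omega(n^{1-1/d}))$ and $\exp(O(n^{1-1/d}\log n))$ (Theorems 3 and 4).

(IV) If the merged circuits may subtract, the growth at fixed positive loss is at most $\exp(O(\log^3 n))$ (Theorem 5).

The lower bounds in (II) and (III) are the main contribution.

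## 2 Problem Setting & Related Work

**Queries.** A query is a Boolean function $F$ of $x_1,\dots,x_n$, with $n\ge2$. The variables are independent. The literal $x_i$ has weight (probability) $w_i\in(0,1)$, and $\neg x_i$ has weight $1-w_i$. We write $P[g]$ for the expectation of $g$, so that $P[F]$ is the weighted model count. For a partial assignment $\tau$, $P^\tau[g]$ is the expectation conditioned on $\tau$. A set $T$ of variables in a superscript stands for the assignment making them all true, and $x_T$ is their conjunction.

**Pairs of Circuits.** An AC has sum and product gates, and its leaves are literals or real constants. Its size counts nodes and edges. All our ACs are *decomposable*: the children of a product mention disjoint sets of variables. Replacing literals by their weights then turns an AC for $g$ into one for $P[g]$.

A *pair* for $F$ consists of ACs $L$ and $N$ with $L\le F$ and $N\le1-F$ on every assignment. Its upper bound is $U=1-N$ and its *gap* is $G=U-L\ge0$. The pair is *subtraction-free* if $L$ and $N$ use no negative constants.

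Any two d-DNNFs representing a set of models and a set of non-models form a subtraction-free pair. The circuits of Dierckx *et al.* are of this kind, once each factor $1-\prod_j l_j$ is expanded according to its first false literal. Our definition also covers non-deterministic circuits, such as averages of d-DNNFs.

**Certificates.** As $P[F]$ is multilinear, only derivatives in distinct weights matter. Let $S$ be a set of $d$ variables. Let $\tau$ range over the assignments to $S$, with sign $\operatorname{sg}(\tau)=(-1)^j$ if $\tau$ makes $j$ variables false. Then $\partial_SP[F]=\sum_\tau \operatorname{sg}(\tau)P^\tau[F]$, so a pair certifies that

$$\partial_SP[F]\in J_S(L,N):=\sum_\tau\operatorname{sg}(\tau)\,\big[P^\tau[L],\,P^\tau[U]\big].\tag{1}$$

The midpoint of this interval is the mean of the derivatives of the two bounds, and its *width* is $\sum_\tau P^\tau[G]$. For $d=1$, it is the interval in Theorem 1 of Dierckx *et al.* If $L$ and $U$ are Boolean, both endpoints are attained by Boolean functions between them, so the pair supports no narrower interval.

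**Example 1.** *Dierckx et al. consider $F=(\neg x_1\vee x_3)\wedge(x_2\vee x_3)$ with weights $(0.99,0.5,0.65)$. Their partial search leaves only $\neg x_1\wedge\neg x_2$ undecided, so $P[G]=0.005$. The three partial derivatives have widths $0.5$, $0.01$ and $0.01$.*

**Merging.** Suppose that a subtraction-free *local pair* $(L_S,N_S)$ is given for each set $S$ of $d$ variables. A pair $(L,N)$ for $F$ is a *$\delta$-merge* if

$$J_S(L,N)\subseteq J_S(L_S,N_S)+[-\delta,\delta]\qquad\text{for every }S.$$

**Related Work.** Anytime bounds on weighted model counts are computed by Vlasselaer *et al.* [2015] and Dubray *et al.* [2024]. Maene *et al.* [2024] study the hardness of approximating gradients, and Badreddine *et al.* [2026] compare approximate compilation pipelines. To our knowledge, the cost of merging derivative certificates has not been studied.

Exponential lower bounds are known for approximation by d-DNNFs and by deterministic probabilistic circuits [de Colnet and Mengel, 2020; Leland and Choi, 2025]. Those results exhibit a target that is hard under one distribution. In our examples, each distribution $P^\tau$ admits an accurate pair of linear size, and only serving them together is hard.

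We use several existing ideas. The ordering argument of Section 3 is that of the Prepend and ListUpdate algorithms [Tosh and Hsu, 2022; Globus-Harris *et al.*, 2022]. Opposing rows to columns follows Sauerhoff [2003], and splitting circuits into products is standard [Martens and Medabalimi, 2014; Bova *et al.*, 2016]. The exponent $1-1/d$ is known from $d$-party set disjointness under product distributions [Babai *et al.*, 1986; Dershowitz *et al.*, 2021]. Overcounting on inputs with several intersections appears in communication complexity [Klauck, 2010; Göös *et al.*, 2016]. These communication bounds fix the partition of the variables, whereas a circuit may choose a different partition for each of its products.

## 3 Merging Gradient Certificates

The obvious merge collects all models found by any search. This is too expensive, since the union of just two OBDDs can require an exponential d-DNNF [Bova *et al.*, 2016]. Instead, we let each assignment select one local pair.

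**Example 2.** *For the query of Example 1, a second search might find the models $x_3$ and the non-models $\neg x_2\wedge\neg x_3$. Its widths are $0.35$, $0.35$ and $0.5$. Branch on $x_1$, using the first pair when it is true and the second otherwise. The widths become $0.175$, $0.0035$ and $0.005$, which improves on both pairs for every parameter.*

In general, we order the $2n$ literals and use the circuit belonging to the first true one. We choose one order for $L$ and one for $N$.

**Theorem 1.** *Let $d=1$, and let the local pairs have sizes $s_1,\dots,s_n$. There is a subtraction-free $0$-merge of size $O(\sum_i s_i)$. For $\delta\in(0,1]$, a $\delta$-merge of that size can be found with $\operatorname{poly}(\sum_is_i,1/\delta)$ arithmetic operations, whatever the weights. Both constructions map d-DNNFs to d-DNNFs.*

(Proof in Appendix A.)

Hence, if each partial derivative can be certified to width $\varepsilon$ by its own pair, one pair of comparable total size has a mean gradient within $\varepsilon/2$ of the true gradient in every coordinate.

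## 4 Limits of Merging at Higher Orders

This section shows that Theorem 1 fails for the Hessian of a CNF. It then determines the cost at every order, up to a logarithm in the exponent. Implicit constants may depend on $d$ and $\varepsilon$.

### 4.1 Hessians

Take the variables to be the edges of a bipartite expander of bounded degree. A *row* is the set of edges at a left vertex, and a *column* is the set of edges at a right vertex. Let $\mathrm{Row}$ state that some row has at least $d$ true variables, and define $\mathrm{Col}$ likewise. Each has an OBDD of size $O(n)$, but in different variable orders.

**Example 3.** *Let $d=2$ and $F=\neg\mathrm{Row}\vee\neg\mathrm{Col}$, with weights that make $\mathrm{Row}$ unlikely. Fix the values of two variables. If both are true and they share a row, $F$ reduces to $\neg\mathrm{Col}$, which can be compiled exactly. Otherwise $\mathrm{Row}$ remains unlikely, and the lower bound $\neg\mathrm{Row}$ leaves a small gap. Every Hessian entry is therefore easy on its own.*

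**Theorem 2.** *For every $\varepsilon>0$, there is an infinite family of CNFs with $n$ variables, $O(n^2)$ clauses of at most four negative literals, and a common weight $p=\Theta(n^{-1/2})$, such that:*

*(a) every second derivative is certified to width at most $\varepsilon$ by a pair of d-DNNFs of size $O(n)$;*

*(b) every subtraction-free pair certifying all second derivatives to width at most $10^{-4}$ has size $\exp(\Omega(\sqrt n))$.*

(Proof in Appendix C.)

The obstacle is double counting. A circuit must account for each possible collision of true variables, yet its value may not exceed $1$ when several collisions occur together. A small circuit cannot arrange this for rows and columns at once.

### 4.2 Derivatives of Any Fixed Order

For $F=\mathrm{Row}\wedge\neg\mathrm{Col}$, the loss is much larger. This formula is not itself a CNF. It is the projection of a linear-size CNF, with one auxiliary variable for each term of $\mathrm{Row}$, and our circuits range over the original variables.

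**Theorem 3.** *For every $d\ge2$ and $\varepsilon\in(0,1/2)$, there is an infinite family of formulas with $n$ variables, size $O(n)$, and a common weight $p=\Theta(n^{-1/d})$, such that:*

*(a) every derivative of order $d$ is certified to width at most $\varepsilon$ by a pair of d-DNNFs of size $O(n)$;*

*(b) every subtraction-free pair certifying all of them to width at most $1-\varepsilon$ has size $\exp(\Omega(n^{1-1/d}))$.*

(Proof in Appendix C.)

A $\delta$-merge of these local pairs has widths at most $\varepsilon+2\delta$. By taking $\varepsilon$ small, the lower bound thus applies to every fixed $\delta<1/2$. It is nearly matched by selecting a local pair through a limited discrepancy search [Harvey and Ginsberg, 1995].

**Theorem 4.** *Fix $d$, and let $\delta\in(0,1/2]$. For every query and all weights, local pairs of size at most $s$ have a subtraction-free $\delta$-merge of size*

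$$s\cdot\exp\!\big(O(n^{1-1/d}\log n\,\log(1/\delta))\big).$$

*It consists of d-DNNFs if the local pairs do.*

(Proof in Appendix D.)

## 5 Merging with Subtraction

Since the lower bounds come from double counting, it is natural to subtract the excess. Equation (1) remains valid when we do.

**Example 4.** *For the formula of Theorem 3, let $Z$ count the true terms of $\mathrm{Row}$, and let $\eta=P[Z]\le1$. Take $L=Z\cdot\neg\mathrm{Col}-\binom Z2$ and $N=\neg\mathrm{Row}$. Bonferroni's inequality gives $L\le F$, and expanding $Z$ gives a decomposable circuit of size $O(n^2)$. As $G\le\mathrm{Row}\cdot\mathrm{Col}+\binom Z2$, all widths of order $d$ are $O(\eta)+o(1)$.*

In general, one-sided polynomial approximations of CNFs can replace Bonferroni's inequality.

**Theorem 5.** *Fix $d$, and let $\delta\in(0,1/2]$. For every query and all weights, local pairs of size at most $s$ have a $\delta$-merge, possibly with negative constants, of size $s\cdot n^{O(\log^2(n/\delta))}$.*

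(Proof in Appendix E.)

## 6 Conclusions

An exact circuit serves derivatives of all orders. For subtraction-free partial circuits, separate certificates can always be combined at polynomial cost only at order one. This supports the use of a single pair in first-order learning. A method that needs certified curvature must, in the worst case, keep several pairs or go beyond subtraction-free decomposable circuits.

Our results concern one weight vector at a time. The hard instances use small weights, which cannot be avoided: if all weights lie in $[\theta,1-\theta]$, every width is at most $\theta^{-d}P[G]$. Theorems 4 and 5 bound circuit size and make no claim about compilation time. It remains open whether the factor $\log n$ in Theorem 4 is needed, and whether subtraction always permits polynomial size.

## A Proof of Theorem 1

Call an assignment to $d$ variables a *term*. Given a function $g_\tau$ for each term and an order $\pi$ of all terms, let $g_\pi(x)=g_\tau(x)$, where $\tau$ is the first term satisfied by $x$. We apply this once with $g_\tau=L_S$ and once with $g_\tau=N_S$, where $S$ is the set of variables of $\tau$. The two resulting functions are at most $F$ and $1-F$, respectively.

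By (1), we obtain a $\delta$-merge if, in both cases, we build a circuit $g\le g_\pi$ with

$$P^\tau[g]\ge P^\tau[g_\tau]-\delta/2^d\qquad\text{for every term }\tau.\tag{2}$$

**Lemma 1** (after Tosh and Hsu [2022] and Globus-Harris *et al.* [2022]). *Some order $\pi$ satisfies $P^\tau[g_\pi]\ge P^\tau[g_\tau]$ for every $\tau$.*

*Proof.* Choose $\pi$ maximising $P[g_\pi]$. Moving $\tau$ to the front changes this value by $P[\tau]\,(P^\tau[g_\tau]-P^\tau[g_\pi])$, which cannot be positive. ∎

For $d=1$, the terms are literals. We compute $g_\pi$ by a chain of decisions, attaching to each exit the corresponding $g_l$ conditioned on the path. This preserves decomposability and determinism, and it uses each local circuit at most twice. The first claim follows.

For the algorithm, call a literal *rare* if its weight is below $\delta/(4n)$. Let $Q$ indicate that no rare literal is true, and put the rare literals first. While some other literal $l$ has $P^l[Q\cdot(g_l-g_\pi)]>\delta/4$, move it directly behind the rare ones. Each test evaluates conditioned circuits. Each move raises $P[g_\pi]\in[0,1]$ by more than $\delta^2/(16n)$, so there are at most $16n/\delta^2$ moves.

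Under any $P^l$, a rare literal other than $l$ is true with probability at most $\delta/4$. On termination, the loss is therefore at most $\delta/4$ for rare literals and $\delta/2$ for the others. This is (2). ∎

## B Tools for the Lower Bounds

**The Graph.** Fix $\lambda>0$ and an integer $K\ge1$. For a suitable constant $D\ge d$, there are infinitely many simple $D$-regular bipartite graphs whose normalised biadjacency matrix has second singular value at most $\lambda$ [Lubotzky *et al.*, 1988]. Replace each left vertex by $K$ copies, which preserves this bound. Rows now have $D$ variables and columns have $KD$. A row and a column share at most one variable.

Give functions on the set of variables the uniform inner product, and write $\bar f$ for the mean of $f$. Let $\mathsf R$ and $\mathsf C$ be the orthogonal projections that average over rows and over columns. The spectral bound gives

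$$\langle\mathsf Rf,\mathsf Cg\rangle\le\bar f\,\bar g+\lambda\|f\|\|g\|.\tag{3}$$

Let $\mathcal R$ and $\mathcal C$ be the families of $d$-subsets of rows and of columns. Both have $\Theta(n)$ members. The common weight $p=\Theta(n^{-1/d})$ is chosen so that $\eta=|\mathcal R|p^d$ and $\gamma=|\mathcal C|p^d$ are constants.

Each variable lies in $O(1)$ members of these families. So if $\tau$ fixes at most $d$ variables and makes no member of $\mathcal R$ entirely true, a union bound gives

$$P^\tau[\mathrm{Row}]\le\eta+O(p).\tag{4}$$

The same holds for $\mathrm{Col}$, with $\mathcal C$ and $\gamma$.

**Splitting a Circuit.** A *$t$-product* is a product of nonnegative functions on the blocks of a partition of the variables, where each block has size at most $n/t$.

**Lemma 2.** *If $n\ge2t$, a subtraction-free circuit of size $s$ computes a sum of at most $(O(sn))^{3t}$ $t$-products.*

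*Proof.* Make the circuit smooth over all variables, with binary products. It then has $s'=O(sn)$ nodes.

Consider any such circuit on $k>n/t$ variables. Descending from the root to a child with the most variables, we reach a node $v$ whose variable set $X_v$ has size in $(k/3,2k/3]$. Expand the circuit into monomials by choosing one child at each sum. Each monomial uses exactly one leaf per variable and passes through $v$ at most once.

The monomials through $v$ therefore sum to $f\cdot g$. Here $f$ is computed at $v$, and $g$ is obtained by replacing $v$ by $1$ and the remaining leaves on $X_v$ by $0$. After zeros are propagated, $f$ and $g$ are smooth circuits on complementary sets of variables, with at most $s'$ nodes each. Replace $v$ by $0$ and repeat. This writes the circuit as a sum of at most $s'$ such products.

Now recurse on both factors. By induction, a circuit on $k\ge n/(3t)$ variables yields at most $(s')^{3tk/n-1}$ products with blocks of size at most $n/t$. ∎

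**Lemma 3.** *Let $0\le h\le1$, $P^T[h]\ge e^{-b}$ and $\xi\in(0,1)$. Let $\nu$ be the distribution with density proportional to $h$ with respect to $P^T$. Call a variable* typical *for $\nu$ if it is outside $T$ and is true under $\nu$ with probability in $[(1-\xi)p,(1+\xi)p]$. All but $|T|+9b/(\xi^2p)$ variables are typical.*

*Proof.* The density is at most $e^b$, so the Kullback–Leibler divergence of $\nu$ from $P^T$ is at most $b$. As $P^T$ is a product distribution, the divergences of the marginals also sum to at most $b$. An atypical variable outside $T$ contributes at least $(\sqrt{\nu(x_i)}-\sqrt p)^2\ge\xi^2p/9$. ∎

**Counting Collisions.** In the next lemma, $d$, $k$ and $t$ are constants and $n\to\infty$. A product *splits* a set of variables if they all lie in different blocks.

**Lemma 4.** *Let $H=\sum_{r=1}^mH_r\le1$ be a sum of $t$-products, with $\log m=o(pn)$. Let $\mathcal E$ be $\mathcal R$ or $\mathcal C$, and let $y_r$ be the fraction of $\mathcal E$ split by $H_r$. For $d,k\ge2$, uniformly over sets $T$ of at most $d$ variables,*

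$$\sum_r y_r^{k-1}\,\mathbb E_{e\in\mathcal E}P^{T\cup e}[H_r]\le\frac1k+P^T[H]+\frac{(kd)^2}t+o(1).$$

*Proof.* Put $a_r=P^T[H_r]$ and $a_r(e)=P^{T\cup e}[H_r]$, so that $a_r\ge p^da_r(e)$. Let $\nu_r$ and $\nu_{r,e}$ be the distributions with density proportional to $H_r$ with respect to $P^T$ and $P^{T\cup e}$. Under both, the blocks of $H_r$ are independent.

Set $b=\ln(nm/p^d)=o(pn)$ and $\xi=(b/(pn))^{1/3}=o(1)$. With these parameters, Lemma 3 leaves only $o(n)$ atypical variables. We use three definitions.

- An index $r$ is *heavy* if $a_r\ge e^{-b}$.
- A member $e$ is *plain* for $r$ if $r$ is heavy, $H_r$ splits $e$, and the variables of $e$ are typical for $\nu_r$.
- A member $e$ is *marked* for $r$ if it is not plain and $a_r(e)\ge1/(nm)$.

A plain member has $a_r(e)=a_r\nu_r(x_e)/p^d\le(1+\xi)^da_r$. Unmarked members thus contribute at most $(1+\xi)^dP^T[H]+1/n$ to the sum in the statement.

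Suppose that $e$ is marked for $r$. Then $r$ is heavy, and Lemma 3 applies to both $\nu_r$ and $\nu_{r,e}$. Draw $f_2,\dots,f_k$ independently from $\mathcal E$, and list each in random order, so that every listed variable is uniformly distributed. All of these members are split with probability $y_r^{k-1}$. Variables from two different members share a block with probability at most $(kd)^2/t$. Some variable is atypical for $\nu_r$ or $\nu_{r,e}$ with probability $o(1)$.

Hence, with probability at least $y_r^{k-1}-(kd)^2/t-o(1)$, all the $f_j$ are plain, and their $(k-1)d$ variables are typical for $\nu_{r,e}$ and lie in different blocks. In that case,

$$P^{T\cup e\cup f_2\cup\dots\cup f_k}[H_r]=a_r(e)\,\frac{\nu_{r,e}(x_{f_2}\cdots x_{f_k})}{p^{(k-1)d}}\ge(1-\xi)^{kd}a_r(e).$$

Now draw $e_1,\dots,e_k$ independently. For each $r$, the $k$ events "$e_j$ is marked and the others are plain" are disjoint. Since all $H_r$ are nonnegative,

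$$1\ge\mathbb E\,P^{T\cup e_1\cup\dots\cup e_k}[H]\ge k(1-\xi)^{kd}\sum_r\Big(y_r^{k-1}-\frac{(kd)^2}t-o(1)\Big)\,\mathbb E_e\big[a_r(e)\mathbf 1_{e\text{ marked for }r}\big].$$

As $\sum_ra_r(e)\le1$, marked members contribute at most $1/k+(kd)^2/t+o(1)$. ∎

The last tool shows that a partition following the columns must cut the rows.

**Lemma 5.** *Partition the variables into blocks of size at most $n/t$. Let $Y$ be a set of variables whose intersection with each column meets at most $q$ blocks. Draw a uniform variable $i$, and a uniform variable $j$ in its row. The probability that $i\in Y$ and that $i$ and $j$ share a block is at most $q/t+\lambda\sqrt q$.*

*Proof.* For a block $B$, let $\psi_B$ indicate the union of the columns meeting $B\cap Y$. Then $\mathsf C\psi_B=\psi_B$ and $\sum_B\bar\psi_B\le q$. By (3), the probability is at most

$$\sum_B\langle\mathsf R1_B,\psi_B\rangle\le\sum_B\frac{|B|}n\bar\psi_B+\lambda\sum_B\sqrt{\frac{|B|}n\bar\psi_B}\le\frac qt+\lambda\sqrt q,$$

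where the last step uses the Cauchy–Schwarz inequality. ∎

## C Proofs of Theorems 2 and 3

**The Local Pairs.** Given $S$, branch on all its assignments $\tau$. If $\tau$ makes a member of $\mathcal R$ true, both formulas reduce to $\neg\mathrm{Col}$, and we use the exact pair $(\neg\mathrm{Col},\mathrm{Col})$. Otherwise we use $(\neg\mathrm{Row},0)$ for Theorem 2 and $(0,\neg\mathrm{Row})$ for Theorem 3. All these OBDDs are conditioned on $\tau$.

The size is $O(n)$, and by (4) the width is at most $2^d\eta+o(1)$. Both parts (a) thus hold for large $n$ once $2^d\eta<\varepsilon$.

For parts (b), it suffices to rule out pairs of size $\exp(o(pn))$ along any infinite subfamily, as $pn=\Theta(n^{1-1/d})$. By Lemma 2, both circuits of such a pair satisfy the hypothesis of Lemma 4 for every constant $t$.

**Proof of Theorem 3(b).** Let $F=\mathrm{Row}\wedge\neg\mathrm{Col}$, with $K=1$ and $\eta=\gamma=\varepsilon/2^{d+3}$. Put $k=\lceil8/\varepsilon\rceil$, and choose $t$ and $\lambda$ with

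$$(kd)^2/t+kd^3(1/t+\lambda)\le\varepsilon/8.$$

Write $L=\sum_rH_r$, and use the notation of Lemma 4 with $T=\emptyset$ and $\mathcal E=\mathcal R$.

Let $r$ be heavy. In each column, the variables typical for $\nu_r$ meet fewer than $d$ blocks. Otherwise, by independence of the blocks, $\nu_r$ would give positive probability to $\mathrm{Col}$, contradicting $H_r\le F$.

Apply Lemma 5 to the typical variables. It shows that two random variables of a row share a block with probability at most $d(1/t+\lambda)+o(1)$. Requiring them to be distinct can only lower this probability. A union bound then gives $y_r^{k-1}\ge1-kd^3(1/t+\lambda)-o(1)$.

The indices that are not heavy contribute at most $1/n$ to any $P^e[L]$. Lemma 4, with $P[L]\le P[\mathrm{Row}]\le\eta$, now yields

$$\mathbb E_{e\in\mathcal R}P^e[L]\le\varepsilon/4+\eta+o(1).$$

On the other hand, $P^e[F]\ge1-\gamma-o(1)$ by (4). The width for $S=e$ is at least $P^e[G]\ge P^e[F]-P^e[L]$. Its average over $\mathcal R$ therefore exceeds $1-\varepsilon$ for large $n$. ∎

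**Proof of Theorem 2(b).** Let $d=2$ and

$$F=\neg\mathrm{Row}\vee\neg\mathrm{Col}=\bigwedge_{e\in\mathcal R,\,h\in\mathcal C}\neg x_{e\cup h}.$$

Take $\lambda=10^{-6}$, $t=10^8$, $q=10^4$ and $\gamma=1/200$. Since $\eta=\gamma(D-1)/(KD-1)\le\gamma/K$, we can choose $K$ with $4\eta<\varepsilon$. Write $N=\sum_rH_r$, and let $y_r$ and $z_r$ be the fractions of $\mathcal R$ and $\mathcal C$ split by $H_r$.

*Step 1: every product satisfies $y_r^2+z_r^2\ge0.7$.* Let $Y$ consist of the variables whose block contains at least a fraction $1/q$ of their column. Let $X$ be its complement, with density $\alpha$. Put

$$\phi=1_X-\alpha,\qquad v=\|\phi\|^2=\alpha(1-\alpha),\qquad A=\|\mathsf R\phi\|^2,\qquad B=\|\mathsf C\phi\|^2.$$

Two independent uniform variables of a random row both lie in $X$ with probability $\alpha^2+A$. Lemma 5 bounds the other ways in which they can share a block. Hence

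$$1-y_r\le\alpha^2+A+2(q/t+\lambda\sqrt q).$$

In a column, a variable of $X$ shares its block with less than a fraction $1/q$ of the variables, and a variable of $Y$ shares it only with variables of $Y$. Hence

$$1-z_r\le(1-\alpha)^2+B+1/q.$$

By (3), $0\le\|\phi-\mathsf R\phi-\mathsf C\phi\|^2\le v-A-B+2\lambda v$. So there are $A',B'\ge0$ with $A'+B'=v$, $A\le A'+\lambda$ and $B\le B'+\lambda$. Define

$$y=1-\alpha^2-A'=1-\alpha+B',\qquad z=1-(1-\alpha)^2-B'=\alpha+A'.$$

Both lie in $[0,1]$, and $y_r\ge y-\zeta$ and $z_r\ge z-\zeta$ for $\zeta=5\cdot10^{-4}$. Moreover,

$$y^2+z^2\ge1-2v+2v\min(\alpha,1-\alpha)=1-2v\max(\alpha,1-\alpha)\ge\tfrac{19}{27}.$$

Thus $y_r^2+z_r^2\ge19/27-4\zeta>0.7$.

*Step 2: $N$ misses some non-models.* Put $u_r=\mathbb E_{e\in\mathcal R,h\in\mathcal C}P^{e\cup h}[H_r]$. Apply Lemma 4 with $k=3$, $\mathcal E=\mathcal R$ and $T=h$, and average over $h$. Then do the same with rows and columns exchanged. As $N\le\mathrm{Row}\wedge\mathrm{Col}$, (4) gives $P^h[N]\le\eta+o(1)$ and $P^e[N]\le\gamma+o(1)$. Adding the two inequalities gives

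$$0.7\sum_ru_r\le\sum_r(y_r^2+z_r^2)u_r\le\tfrac23+2\gamma+72/t+o(1).$$

For large $n$, it follows that $\mathbb E_{e,h}P^{e\cup h}[N]\le0.97$.

*Step 3: some interval is wide.* Let $W=\mathrm{Col}-N\in[0,1]$ and $Z=\sum_{h\in\mathcal C}x_h$. Whenever $\mathrm{Row}$ holds, $G\ge W$. Since $P^e[x_h]\ge p^2$, Step 2 gives

$$\mathbb E_eP^e[WZ]\ge\gamma\,\mathbb E_{e,h}P^{e\cup h}[1-N]\ge0.03\gamma.$$

We also have $WZ\le W+\binom Z2$ and $P^e[\binom Z2]\le\gamma^2/2+o(1)$. For the latter, disjoint members of $\mathcal C$ avoiding $e$ contribute at most $\gamma^2/2$, overlapping ones contribute $O(np^3)$, and pairs with a member meeting $e$ contribute $O(p)$. Therefore

$$\mathbb E_{e\in\mathcal R}P^e[G]\ge0.03\gamma-\gamma^2/2-o(1)>10^{-4}$$

for large $n$, so some second derivative has width above $10^{-4}$. ∎

## D Proof of Theorem 4

Take the order $\pi$ of Lemma 1, and put $\theta=n^{-1/d}$. The following decision tree finds the first satisfied term. It begins by querying every variable that has a literal of weight below $\theta$. It then proceeds in rounds. Each round takes the first term not yet falsified, and queries its unassigned literals by increasing weight until one is false. If none is false, the search ends.

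A *discrepancy* is an answer giving a variable its less likely value, with ties broken in advance. Fix a term $\tau$. We claim that under $P^\tau$, from any reachable node, the expected number of further discrepancies is at most some $\Delta=O(n^{1-1/d})$.

The initial queries contribute at most $d+\theta n$, and a round already in progress contributes at most $d$. Call a round *decisive* if it ends the search or queries a variable of $\tau$. There are at most $d+1$ decisive rounds. Condition on the start of a round, and let $u$ be the weight of its first literal.

- If this literal's variable belongs to $\tau$, the round is decisive and has at most $d$ discrepancies.
- Otherwise, the first answer is a discrepancy with probability at most $u$, and further queries occur with probability at most $u$. The round thus has at most $du$ expected discrepancies. It is decisive with probability at least $u\theta^{d-1}$.

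In both cases, the expected number of discrepancies is at most $d\theta^{1-d}$ times the probability of being decisive. All rounds together contribute at most $d(d+1)\theta^{1-d}$, which proves the claim.

By Markov's inequality, from any node, $\lceil2\Delta\rceil$ more discrepancies occur with probability at most $1/2$. Cut every path after $k=\lceil2\Delta\rceil\lceil\log_2(2^d/\delta)\rceil$ discrepancies. A cut is reached with probability at most $\delta/2^d$ under every $P^\tau$. A leaf is determined by the positions of its discrepancies, so there are at most $(n+1)^k$ leaves.

Put $0$ at each cut. At every other leaf, put the selected circuit conditioned on the path. As $0\le g_\pi\le1$, the result satisfies (2), and it has the stated size. ∎

## E Proof of Theorem 5

We use the following theorem of Bazzi [2009], with a simpler proof by Razborov [2009], in its dual form. *For every CNF $\varphi$ with $m$ clauses and every $\beta\in(0,1/2]$, there is a real polynomial $q$ of degree $O(\log^2(m/\beta))$ such that $q\le\varphi$ on all assignments and $\varphi-q$ has mean at most $\beta$ under the uniform distribution.*

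We first replace all the distributions $P^\tau$ by a single one. Put $b=\lceil\log_2(4n)\rceil$, and round $(1-1/n)w_i+1/(2n)$ to the nearest multiple $w_i'$ of $2^{-b}$. Every literal $l$ then satisfies $w'_l\ge(1-1/n)w_l+1/(4n)$. Let $P'$ denote expectation under $w'$. As $(1-1/n)^{-n}\le4$, every $f\ge0$ and every term $\tau$ satisfy

$$P^\tau[f]\le4(4n)^dP'[f].\tag{5}$$

Take the order $\pi$ of Lemma 1, and let $M=2^d\binom nd$ be the number of terms. The indicator $\varphi_\sigma$ that $\sigma$ is the first satisfied term is a CNF with at most $M+d$ clauses of length at most $d$. Generate each variable, with weight $w_i'$, from its own $b$ uniform bits. In these bits, $\varphi_\sigma$ is a CNF with at most $(M+d)2^{bd}=n^{O(1)}$ clauses.

Apply the cited theorem with $\beta=\delta/(2^{d+2}(4n)^dM)$, and take the conditional expectation of the polynomial given $x$. The groups of bits remain independent given $x$, so the degree does not increase. We obtain multilinear polynomials $q_\sigma(x)\le\varphi_\sigma(x)$ of degree $O(\log^2(n/\delta))$, with $P'[\varphi_\sigma-q_\sigma]\le\beta$.

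Set $g=\sum_\sigma q_\sigma g_\sigma$. Since $g_\pi=\sum_\sigma\varphi_\sigma g_\sigma$ and $0\le g_\sigma\le1$,

$$0\le g_\pi-g\le\sum_\sigma(\varphi_\sigma-q_\sigma).$$

Together with (5) and Lemma 1, this gives (2). Finally, each $q_\sigma$ has $n^{O(\log^2(n/\delta))}$ monomials $x_T$. Each product $x_Tg_\sigma$ is computed decomposably as $x_T$ times $g_\sigma$ conditioned on $T$, which gives the size bound. ∎
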